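\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gs}{\bar{\mathcal{G}}_*}
\newcommand{\Ts}{\bar{\mathcal{T}}_*}
\newcommand{\Gn}{\mathcal{G}^{(n)}}
\newcommand{\Hn}{\mathcal{H}^{(n)}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\vd}{\vec{d}}
\newcommand{\vs}{\vec{\sigma}}
\newcommand{\dlp}{d_{\mathrm{LP}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Sup}{\overline{\Sigma}}
\newcommand{\Slo}{\underline{\Sigma}}

\title{A Short Proof, and a Correction, of the Formula\\
for the Marked BC Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

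\begin{abstract}
The marked BC entropy measures the number of sparse marked graphs whose local
statistics are close to a given law. Delgosha and Anantharam \cite{DA}
introduced it, extending work of Bordenave and Caputo \cite{BC}. In their
setting of finite mark sets and positive finite mean degree, we give a short
proof that this entropy is well defined, and we compute it. We record each
neighborhood in finitely many edge colors whose correctness can be checked one
vertex at a time, which reduces the problem to a count at depth one.

One clause of the theorem in \cite{DA} is false. The condition
$\E[\deg\log\deg]<\infty$ does not force the neighborhoods of a unimodular tree
to have finite Shannon entropy, so the formula given there can be undefined. We
give a counterexample. The formula we prove covers this case, and it agrees
with the original one whenever the latter is defined.
\end{abstract}

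\section{Preliminaries and Notation}

Our setting is that of \cite{DA}. References to \cite{DA} are to the version of
August 2019, and references to \cite{BC} are to the arXiv version.

We write $[n]:=\{1,\dots,n\}$ and use natural logarithms, with $0\log0:=0$. Put
$s(x):=\frac x2-\frac x2\log x$ for $x\ge0$. The L\'evy--Prokhorov and total
variation distances are $\dlp$ and $\dtv$. The Shannon entropy of a law $P$ on
a countable set is $H(P)\in[0,\infty]$. By Fatou's lemma, it is lower
semicontinuous for $\dtv$. We use the bounds $(a/e)^a\le a!\le a^a$ without
comment.

\subsection{Marked Graphs}

Graphs are simple and locally finite. Fix finite sets $\Xi$ and $\Theta$. In a
\emph{marked graph} $G$, each vertex $v$ has a mark $\tau_G(v)\in\Theta$. Each
edge $uv$ has a mark $\xi_G(u,v)\in\Xi$ towards $v$ and a mark
$\xi_G(v,u)\in\Xi$ towards $u$. Let $\deg_G^{x,x'}(u)$ be the number of
neighbors $v$ of $u$ with $\xi_G(v,u)=x$ and $\xi_G(u,v)=x'$.

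\subsection{Local Weak Convergence}

Let $\Gs$ be the set of isomorphism classes $[G,o]$ of connected rooted marked
graphs, and let $\Ts$ be the subset of trees. The subgraph induced by the
vertices within distance $h$ of $o$ is $(G,o)_h$, and its class is $[G,o]_h$.
The trees of depth at most $h$ form a countable set $\Ts^h$. Two elements of
$\Gs$ are at distance $1/(1+h_*)$, where $h_*$ is the supremum of the depths at
which they agree (and $h_*:=0$ if the root marks differ).

For a law $\mu$ on $\Gs$, let $\mu_h$ be the law of $[G,o]_h$, and let
$\vec\Pi(\mu)$ be the law of the root mark. Put $\deg(\mu):=\E_\mu[\deg_G(o)]$
and $\vec\deg(\mu):=(\E_\mu[\deg_G^{x,x'}(o)])_{x,x'\in\Xi}$. For $h\ge1$,
\begin{align}
\dlp(\nu,\mu)<\epsilon&\implies\dtv(\nu_h,\mu_h)<\epsilon
 &&\text{if }\epsilon<1/(1+h),\label{eq:lp-tv}\\
\dtv(\nu_h,\mu_h)<\epsilon&\implies\dlp(\nu,\mu)<\epsilon
 &&\text{if }\epsilon>1/(1+h).\label{eq:tv-lp}
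\end{align}
Indeed, in the first case an event determined by $[G,o]_h$ is its own
$\epsilon$--neighborhood. In the second case the $\epsilon$--neighborhood of a
set contains every graph that agrees to depth $h$ with a member of the set.

For a finite marked graph $G$, let $U(G)$ be the law of the component of a
uniform vertex, rooted at that vertex. A law $\mu$ is \emph{unimodular} if
\[
\E_\mu\sum_v f(G,o,v)=\E_\mu\sum_v f(G,v,o)
\]
for every nonnegative measurable function $f$ of isomorphism classes of doubly
rooted marked graphs. The laws $U(G)$ and their weak limits are unimodular
\cite{BS,AL}. This is the only result on graph limits that we quote.

\section{Edge Types and Stars}\label{sec:types}

We first recall the functional $J_h$ of \cite{BC,DA}. We then define the
functional $J_h^*$ that will replace it. Fix $h\ge1$.

Let $uv$ be an edge of a marked tree $T$. Delete it and keep the depth $r$
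neighborhood of $v$. This rooted tree, together with the mark $\xi_T(u,v)$, is
denoted by $T[u,v]_r\in\Xi\times\Ts^r$. For $[T,o]\in\Ts^h$, the \emph{type} of
a neighbor $v$ of $o$ is the pair $(T[v,o]_{h-1},T[o,v]_{h-1})$. Let
$E_h(t,t')$ be the number of neighbors of type $(t,t')$.

Let $P$ be a law on $\Ts^h$ with mean root degree $d\in(0,\infty)$. Then
$\pi_P(t,t'):=\E_P[E_h(t,t')]/d$ is a law on types, and $P$ is called
\emph{admissible} if $\pi_P$ is symmetric. For admissible $P$ with
$H(P)<\infty$, set
\begin{equation}\label{eq:Jh}
J_h(P):=-s(d)+H(P)-\frac d2H(\pi_P)-\sum_{t,t'}\E_P[\log E_h(t,t')!].
\end{equation}

Given a finite set $\mC$ of \emph{colors}, a \emph{star} is a pair
$\sigma=(\theta,(D_c)_{c\in\mC})\in\Theta\times\mathbb Z_+^{\mC}$. Put
\[
|\sigma|:=\sum_cD_c,\qquad \phi(\sigma):=\sum_c\log D_c!\le\log|\sigma|!.
\]
For a law $R$ on stars with finite means $e_c:=\E_R[D_c]$, define
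\begin{equation}\label{eq:F}
F(R):=H(R)-\sum_cs(e_c)-\E_R[\phi].
\end{equation}
Here $H(R)$ is finite. Indeed, $\gamma(\sigma):=|\Theta|^{-1}2^{-|\mC|-|\sigma|}$
is a law on stars, and Gibbs' inequality gives
$H(R)\le\E_R[-\log\gamma]<\infty$.

We now reduce the types to finitely many colors. Fix $k\ge1$. For
$t\in\Xi\times\Ts$, let $t_r$ be its truncation to depth $r$. Put
$\langle t\rangle_k:=t$ if $t$ has at most $k$ vertices, and
$\langle t\rangle_k:=\star$ otherwise, where $\star$ is a new symbol. Define
\[
\lambda_k(t):=(\langle t_0\rangle_k,\dots,\langle t_{h-1}\rangle_k)\in
\mA:=\mF_0\times\prod_{r=1}^{h-1}(\mF_r\cup\{\star\}),
\]
where $\mF_r$ is the finite set of elements of $\Xi\times\Ts^r$ with at most $k$
vertices. Take $\mC=\mA\times\mA$, and give a neighbor of type $(t,t')$ the
color $(\lambda_k(t),\lambda_k(t'))$. For $g\in\Ts^h$, let $\psi_k(g)$ be the
star formed by the root mark and the number of neighbors of the root of each
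color.

If $g$ has at most $k$ vertices, this star lists all the branches at the root,
with all their marks. Therefore, for $g,g'\in\Ts^h$,
\begin{equation}\label{eq:sep}
\psi_k(g')=\psi_k(g)\text{ and $g$ has at most $k$ vertices}\implies g'=g.
\end{equation}

\begin{definition}
For admissible $P$, let $R_k$ be the image of $P$ under $\psi_k$, and put
\[
J_h^*(P):=\inf_{k\ge1}F(R_k)\in[-\infty,\infty).
\]
\end{definition}

An infimum of this kind over finite partitions is familiar from Bowen's
$f$--invariant \cite{Bow}.

\section{The Upper and Lower Marked BC Entropy}

Let $\vd=(d_{x,x'})_{x,x'\in\Xi}$ be a symmetric array of nonnegative reals
with sum $d>0$, and let $Q=(q_\theta)$ be a law on $\Theta$. For each $n$,
prescribe the number $m^{(n)}(x,x')=m^{(n)}(x',x)$ of edges with marks $x,x'$
and the number $u^{(n)}(\theta)$ of vertices with mark $\theta$. The totals must
be $m_n\le\binom n2$ edges and $n$ vertices. This sequence of counts is
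\emph{adapted} to $(\vd,Q)$ if
\[
\frac{m^{(n)}(x,x')}n\to d_{x,x'}\quad(x\ne x'),\qquad
\frac{m^{(n)}(x,x)}n\to\frac{d_{x,x}}2,\qquad
\frac{u^{(n)}(\theta)}n\to q_\theta,
\]
and each count whose limit here is zero vanishes for all $n$. In particular,
$2m_n/n\to d$.

Fix an adapted sequence. Let $\Gn$ be the set of marked graphs on $[n]$ with
the prescribed counts, and let
$\Gn(\mu,\epsilon):=\{G\in\Gn:\dlp(U(G),\mu)<\epsilon\}$. For a finite set
$\mathcal X$, put
\[
\rho_n(\mathcal X):=\frac{\log|\mathcal X|-m_n\log n}n .
\]

\begin{definition}[\cite{DA}]
The upper and lower marked BC entropies of $\mu$ are
\begin{align*}
\Sup_{\vd,Q}(\mu)&:=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}
 \rho_n(\Gn(\mu,\epsilon)),\\
\Slo_{\vd,Q}(\mu)&:=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}
 \rho_n(\Gn(\mu,\epsilon)).
\end{align*}
\end{definition}

Choosing the vertex marks and then the edges of each kind, we get
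\[
|\Gn|\le\frac{n!}{\prod_\theta u^{(n)}(\theta)!}
\prod_{x<x'}\frac{(n^2)^{m^{(n)}(x,x')}}{m^{(n)}(x,x')!}
\prod_x\frac{(n^2/2)^{m^{(n)}(x,x)}}{m^{(n)}(x,x)!},
\]
for any ordering of $\Xi$. By Stirling's formula, this gives
\begin{equation}\label{eq:total}
\Sup_{\vd,Q}(\mu)\le H(Q)+\sum_{x,x'}s(d_{x,x'}).
\end{equation}

\section{Main Results}

In this section we state the theorems and deduce the first three from
propositions proved in Section~\ref{sec:proofs}. Throughout, $\mu$ is a law on
$\Gs$ with $0<\deg(\mu)<\infty$. The first two theorems are Theorems~1 and~2 of
\cite{DA}.

\begin{thm}\label{thm:bad}
If $\mu$ is not unimodular, or is not supported on $\Ts$, or
$(\vec\deg(\mu),\vec\Pi(\mu))\ne(\vd,Q)$, then $\Sup_{\vd,Q}(\mu)=-\infty$ for
every adapted sequence.
\end{thm}

\begin{thm}\label{thm:well}
The values $\Sup_{\vd,Q}(\mu)$ and $\Slo_{\vd,Q}(\mu)$ are equal and do not
depend on the adapted sequence. They are at most
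$H(Q)+\sum_{x,x'}s(d_{x,x'})$.
\end{thm}

The common value for $(\vd,Q)=(\vec\deg(\mu),\vec\Pi(\mu))$ is the \emph{marked
BC entropy} $\Sigma(\mu)$.

\begin{thm}\label{thm:formula}
Suppose that $\mu$ is unimodular and supported on $\Ts$.
\begin{enumerate}
\item If $\E_\mu[\deg(o)\log\deg(o)]=\infty$, then $\Sigma(\mu)=-\infty$.
\item If $\E_\mu[\deg(o)\log\deg(o)]<\infty$, then each $\mu_h$, $h\ge1$, is
admissible, $J_h^*(\mu_h)$ is nonincreasing in $h$, and
\[
\Sigma(\mu)=\lim_{h\to\infty}J_h^*(\mu_h).
\]
Moreover, $J_h^*(\mu_h)=J_h(\mu_h)$ for every $h$ with $H(\mu_h)<\infty$.
\end{enumerate}
\end{thm}

Theorem~3 of \cite{DA} also asserts, in case~2, that $H(\mu_h)<\infty$ for all
$h$, and it uses $J_h$ throughout. For every $\mu$ satisfying that assertion,
Theorem~\ref{thm:formula} gives their statement in full. The assertion itself
is false in general, as we show in Appendix~\ref{sec:example}.

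\begin{thm}\label{thm:example}
There is a unimodular law $\mu$ on finite unmarked trees with $0<\deg(\mu)<2$
and $\E_\mu[\deg(o)\log\deg(o)]<\infty$, such that $H(\mu_h)=\infty$ for all
$h\ge4$ and $\Sigma(\mu)>-\infty$.
\end{thm}

In particular, the formula cannot be rescued by assigning the value $-\infty$
when $H(\mu_h)=\infty$, as is done in \cite[Theorem~1.3]{BC}. A related failure
of a difference of relative entropies, for Polish mark spaces at depth one, was
found by Chen, Ramanan and Yasodharan \cite{CRY}. For finite mark sets, Ramanan
and Yasodharan \cite{RY} rewrite the associated rate functions as sums of
relative entropies, taking the counting theorems as their starting point.

We turn to the propositions. The first one covers Theorem~\ref{thm:bad} and
part~1 of Theorem~\ref{thm:formula} at once.

\begin{prop}\label{prop:necessary}
If $\Sup_{\vd,Q}(\mu)>-\infty$ for some adapted sequence, then
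\begin{equation}\label{eq:A}
\begin{gathered}
\mu\text{ is unimodular},\qquad\mu(\Ts)=1,\\
(\vec\deg(\mu),\vec\Pi(\mu))=(\vd,Q),\qquad
\E_\mu[\deg(o)\log\deg(o)]<\infty.
\end{gathered}
\end{equation}
\end{prop}

Under \eqref{eq:A}, each $\mu_h$ is admissible. To see this, apply
unimodularity to the indicator that $v$ is a neighbor of $o$ of type $(t,t')$.
In the next three propositions we assume \eqref{eq:A}, fix $h\ge1$ and an
adapted sequence, and let $R_k$ be the image of $\mu_h$ under $\psi_k$. We write
\[
\Gn_h(\mu,\epsilon):=\{G\in\Gn:\dtv(U(G)_h,\mu_h)<\epsilon\}.
\]
Let $\epsilon_k$ be the $\mu_h$--probability of having more than $k$ vertices,
so that $\epsilon_k\to0$.

\begin{prop}\label{prop:lower}
If $\epsilon>\epsilon_k$, then $\liminf_n\rho_n(\Gn_h(\mu,\epsilon))\ge F(R_k)$.
\end{prop}

\begin{prop}\label{prop:upper}
For every $k$,
$\lim_{\epsilon\downarrow0}\limsup_n\rho_n(\Gn_h(\mu,\epsilon))\le F(R_k)$.
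\end{prop}

\begin{prop}\label{prop:identify}
If $H(\mu_h)<\infty$, then $F(R_k)\to J_h(\mu_h)$ as $k\to\infty$.
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:bad}--\ref{thm:formula}]
The bound in Theorem~\ref{thm:well} is \eqref{eq:total}. If \eqref{eq:A} fails,
everything else follows from Proposition~\ref{prop:necessary}. So assume
\eqref{eq:A}. Propositions~\ref{prop:lower} and~\ref{prop:upper} give
\begin{align*}
\limsup_kF(R_k)&\le\lim_{\epsilon\downarrow0}\liminf_n
 \rho_n(\Gn_h(\mu,\epsilon))\\
&\le\lim_{\epsilon\downarrow0}\limsup_n\rho_n(\Gn_h(\mu,\epsilon))
 \le\inf_kF(R_k).
\end{align*}
Hence all four quantities equal $J_h^*(\mu_h)$. By
Proposition~\ref{prop:identify}, they equal $J_h(\mu_h)$ when
$H(\mu_h)<\infty$. They are nonincreasing in $h$ because
$\Gn_{h+1}(\mu,\epsilon)\subseteq\Gn_h(\mu,\epsilon)$.

By \eqref{eq:lp-tv}, $\Sup_{\vd,Q}(\mu)\le J_h^*(\mu_h)$ for every $h$. By
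\eqref{eq:tv-lp}, for each $\epsilon>0$ and all large $h$ we have
$\liminf_n\rho_n(\Gn(\mu,\epsilon))\ge J_h^*(\mu_h)$. So both entropies equal
$\lim_hJ_h^*(\mu_h)$, which does not involve the adapted sequence.
\end{proof}

The lower bound in \cite{BC,DA} constructs unimodular Galton--Watson trees,
uses limit theorems for the short cycles and the local structure of a
configuration model, and then removes a degree truncation. None of these steps
is needed here. By \eqref{eq:tv-lp}, we never have to know what the graphs look
like beyond depth $h$. Cycles are dealt with by the crude estimate that also
proves Proposition~\ref{prop:necessary}. Finally, the same numbers $F(R_k)$
appear in both bounds, so no continuity under truncation has to be proved.

\section{Counting Colored Graphs}

This section solves the problem at depth one. We use the pairing model of
Bollob\'as \cite{Bol}, in the colored form of \cite[Section~4]{BC}. Counts with
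a vertex term and an edge term, as in \eqref{eq:F}, also underlie
\cite{Bow,BBS}.

Let $\mC$ be a finite set with an involution $c\mapsto\bar c$ and a map
$\chi:\mC\to\Xi$. A \emph{coloring} of a marked graph $G$ gives each ordered
pair of adjacent vertices a color $c(u,v)$, such that
\[
c(v,u)=\overline{c(u,v)},\qquad\chi(c(u,v))=\xi_G(v,u).
\]
A \emph{colored graph} is a marked graph with a coloring. Its edge marks are
determined by its colors. The star of a vertex $u$ is
$(\tau_G(u),(D_c(u))_c)$, where $D_c(u)$ counts the neighbors $v$ with
$c(u,v)=c$.

\subsection{Prescribed Stars}

For a sequence of stars $\vs=(\sigma_1,\dots,\sigma_n)$, put
$S_c:=\sum_vD_c(v)$. Call these totals \emph{balanced} if $S_c=S_{\bar c}$ for
all $c$ and $S_c$ is even whenever $c=\bar c$. Let $N(\vs)$ be the number of
colored graphs on $[n]$ in which each $v$ has star $\sigma_v$.

\begin{lem}\label{lem:pairing}
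Suppose that $\vs$ has empirical law $L$ and balanced totals with sum $2m_n$.
Then
\[
\log N(\vs)\le m_n\log n-n\sum_cs(S_c/n)-n\,\E_L[\phi]+O(\log n).
\]
Equality holds if all $|\sigma_v|$ are at most a constant $\Delta$ and each
nonzero $S_c$ exceeds a constant depending only on $\Delta$ and $|\mC|$. The
error term then depends on $\Delta$.
\end{lem}

\begin{proof}
Attach $D_c(v)$ distinct half edges of color $c$ to each vertex $v$. A
\emph{pairing} is a perfect matching of the half edges that joins color $c$ to
color $\bar c$. It is \emph{simple} if it creates no loop or multiple edge. Each
colored graph counted by $N(\vs)$ comes from exactly
$\prod_{v,c}D_c(v)!=e^{n\E_L[\phi]}$ simple pairings.

The number of pairings is a product over the classes $\{c,\bar c\}$, with factor
$S_c!$ if $c\ne\bar c$ and $(S_c-1)!!$ if $c=\bar c$. By Stirling's formula, its
logarithm is within $O(\log n)$ of
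\[
\frac12\sum_c(S_c\log S_c-S_c)=m_n\log n-n\sum_cs(S_c/n).
\]
This proves the inequality.

For equality, we show that at least a fraction $n^{-O(1)}$ of the pairings are
simple, by an elementary form of the switching method \cite{McK}. Put
$b:=4\Delta(\Delta+1)$. Greedily choose $2b$ half edges of each color that
occurs, no two at the same vertex. This is possible if each nonzero $S_c$
exceeds $2b|\mC|\Delta$. All pairings of the chosen set are simple.

Add the other half edges two at a time, say $\alpha$ of color $c$ and $\alpha'$
of color $\bar c$. Suppose that $j\ge2b$ half edges of color $c$ are already
present. Then the number of pairings is multiplied by $j+1$, whether or not
$c=\bar c$.

Take a simple pairing of the old set, and a half edge $\beta$ of color $c$ with
partner $\beta'$. Replace $\{\beta,\beta'\}$ by $\{\alpha,\beta'\}$ and
$\{\beta,\alpha'\}$. The result is simple provided that neither $\beta$ nor
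$\beta'$ lies at, or next to, a vertex carrying $\alpha$ or $\alpha'$. There are
at most $2(\Delta+1)$ such vertices, so this excludes at most $b$ choices of
$\beta$. The new pairing determines $\beta$ and the old pairing. Hence the
number of simple pairings is multiplied by at least $j-b$.

Within a class $\{c,\bar c\}$, no value of $j$ occurs twice. So the final
fraction of simple pairings is at least
\[
\Bigg(\prod_{j=2b}^{2m_n}\frac{j-b}{j+1}\Bigg)^{|\mC|}
\ge(2m_n+1)^{-(b+1)|\mC|}.\qedhere
\]
\end{proof}

\subsection{Prescribed Star Distribution}

Call a law $R$ on stars \emph{compatible} with $(\vd,Q)$ if its vertex mark has
law $Q$ and its means satisfy
\[
e_c=e_{\bar c}\quad(c\in\mC),\qquad
\sum_{c:\,\chi(c)=x,\ \chi(\bar c)=x'}e_c=d_{x,x'}\quad(x,x'\in\Xi).
\]
Let $\Hn(R,\epsilon)$ be the set of colored graphs whose marked graph lies in
$\Gn$ and whose empirical star law $L$ satisfies $\dtv(L,R)<\epsilon$.

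\begin{lem}\label{lem:stars}
If $R$ is compatible with $(\vd,Q)$, then
\[
\lim_{\epsilon\downarrow0}\liminf_n\rho_n(\Hn(R,\epsilon))
=\lim_{\epsilon\downarrow0}\limsup_n\rho_n(\Hn(R,\epsilon))=F(R).
\]
\end{lem}

\begin{proof}
\underline{Lower bound.} We first choose the totals. Give the class
$\{c,\bar c\}$ weight $e_c$ if $c\ne\bar c$ and $e_c/2$ if $c=\bar c$. Divide
the $m^{(n)}(x,x')$ prescribed edges among the classes of positive weight with
marks $x,x'$, in proportion to the weights up to rounding. If there is no such
class, then $m^{(n)}(x,x')=0$ by adaptedness. This gives balanced totals with
$S_c/n\to e_c$, and with $S_c=0$ whenever $e_c=0$.

Next we choose the stars. Let $0<2\delta<\min\{\epsilon,1\}$, and take a finite
set $B$ of stars with $\sum_{\sigma\notin B}(1+|\sigma|)R(\sigma)\le\delta$.
Assign each $\sigma\in B$ to $\lfloor(1-\delta)nR(\sigma)\rfloor$ vertices. For
large $n$, this uses the mark $\theta$ at most $u^{(n)}(\theta)$ times and the
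color $c$ at most $S_c$ times. Between $\delta n$ and $2\delta n$ vertices are
left, and the number of half edges still to be placed is at most
\[
n\big(d-(1-\delta)(d-\delta)\big)+o(n)\le(d+1)\delta n.
\]
Give the leftover vertices the missing marks, and spread the missing half edges
evenly over them. Each receives at most $\lceil d+1\rceil$.

The resulting sequence has degrees bounded independently of $n$. Its empirical
law $L$ satisfies
\[
\dtv(L,R)\le2\delta,\qquad
\E_L[\phi]\le\E_R[\phi]+2\delta\log\lceil d+1\rceil!.
\]
It has $\exp(nH(L)+O(\log n))$ distinct rearrangements, and every colored graph
realizing one of them lies in $\Hn(R,\epsilon)$. By Lemma~\ref{lem:pairing},
$\liminf_n\rho_n(\Hn(R,\epsilon))$ is therefore at least
\[
\inf_{\dtv(L,R)\le2\delta}H(L)-\sum_cs(e_c)-\E_R[\phi]
-2\delta\log\lceil d+1\rceil!.
\]
As $\delta\downarrow0$ this tends to $F(R)$, by lower semicontinuity of $H$.

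\underline{Upper bound.} Let $\ell$ be the second limit in the statement. We
may assume $\ell>-\infty$. Along a subsequence, choose $\delta_n\to0$ with
$\rho_n(\Hn(R,\delta_n))\to\ell$. Fix $\eta\in(0,1)$ and put
$p:=(1-\eta)R+\eta\gamma$, with $\gamma$ as in Section~\ref{sec:types}. The
products $\prod_vp(\sigma_v)$ sum to one over all star sequences. So the star
sequence $\vs$ of some member of $\Hn(R,\delta_n)$ satisfies
\begin{equation}\label{eq:pigeon}
|\Hn(R,\delta_n)|\le N(\vs)\Big/\prod_vp(\sigma_v).
\end{equation}
Its empirical law $L_n$ tends to $R$, and
$\E_{L_n}|\sigma|=2m_n/n\to d=\E_R|\sigma|$.

If $0\le f\le M(1+|\sigma|)$ for a constant $M$, then Fatou's lemma, applied to
$f$ and to $M(1+|\sigma|)-f$, shows that $\E_{L_n}[f]\to\E_R[f]$. This covers
$f=D_c$ and $f=-\log p$. Fatou's lemma also gives
$\liminf\E_{L_n}[\phi]\ge\E_R[\phi]$. Hence \eqref{eq:pigeon} and
Lemma~\ref{lem:pairing} yield
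\[
\ell\le\E_R[-\log p]-\sum_cs(e_c)-\E_R[\phi]\le F(R)-\log(1-\eta).
\]
Now let $\eta\downarrow0$.
\end{proof}

\section{Proofs of the Propositions}\label{sec:proofs}

Section~\ref{sec:tame} discards the graphs with very large degrees or many
cycles, and proves Proposition~\ref{prop:necessary}.
Section~\ref{sec:canonical} relates colorings to neighborhoods. The last three
subsections prove Propositions~\ref{prop:lower}--\ref{prop:identify}.

\subsection{Necessary Conditions for Finite Entropy}\label{sec:tame}

\begin{definition}
Let $K>0$. A graph on $[n]$ is \emph{$K$--tame} if $\prod_v\deg(v)!\le e^{Kn}$,
and $j!\le e^{Kn}$ whenever it contains $j$ vertex disjoint cycles.
\end{definition}

\begin{lem}\label{lem:wild}
There is a constant $C$, independent of $K$ and $n$, such that at most
$n^{m_n}e^{(C-K)n}$ members of $\Gn$ are not $K$--tame.
\end{lem}

\begin{proof}
Write $m=m_n=O(n)$. Marks can be placed in $e^{O(n)}$ ways, so we count unmarked
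graphs. There are at most $2^{2m+n}$ degree sequences. By counting pairings,
each has at most $(2m)^m/\prod_v\deg(v)!$ realizations. So at most
$n^me^{O(n)-Kn}$ graphs violate the first condition.

Let $j$ be the least integer with $j!>e^{Kn}$. A graph that violates the second
condition is specified by an ordered list of $j$ disjoint cycles, of total
length $l\le n$ say, and by its $m-l$ other edges. Given $l$, the list is a
sequence of $l$ vertices cut into blocks, so it has at most $2^nn^l$ values. The
other edges have at most $n^{2(m-l)}/(m-l)!\le n^{m-l}e^n$ values. Each graph is
specified at least $j!$ times. So there are at most $n(2e)^nn^me^{-Kn}$ such
graphs.
\end{proof}

The degrees of $K$--tame graphs are uniformly integrable. Indeed, for $M>e$,
\begin{equation}\label{eq:ui}
\sum_{v:\,\deg(v)>M}\deg(v)\le\frac{\sum_v\log\deg(v)!}{\log(M/e)}
\le\frac{Kn}{\log(M/e)}.
\end{equation}

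\begin{lem}\label{lem:spread}
Fix $K$, $h$ and a sequence $\delta_n\to0$. Let $G$ be a $K$--tame graph on
$[n]$, and let $W$ be a set of at most $\delta_nn$ vertices. Let $Z$ be the set
of $v$ for which $(G,v)_h$ meets $W$ or is not a tree. Then
$\sum_{v\in Z}(1+\deg(v))=o(n)$, uniformly in $G$ and $W$.
\end{lem}

\begin{proof}
Take a maximal family of disjoint cycles of length at most $2h+1$. By tameness
it covers $o(n)$ vertices, which we add to $W$. If $(G,v)_h$ is not a tree, it
contains a cycle of length at most $2h+1$, and so it meets the enlarged set.
Thus $Z$ lies within distance $h$ of a set of size $o(n)$.

By \eqref{eq:ui}, any vertex set $X$ has total degree at most
$M|X|+Kn/\log(M/e)$, for every $M>e$. So a set of size $o(n)$ has total degree
$o(n)$, and hence $o(n)$ neighbors. Apply this $h+1$ times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Choose $K$ with $C-K<\Sup_{\vd,Q}(\mu)$. By Lemma~\ref{lem:wild}, for each
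$\epsilon>0$ the set $\Gn(\mu,\epsilon)$ contains a $K$--tame graph for
infinitely many $n$. So along a subsequence there are $K$--tame graphs
$G_n\in\Gn$ with $U(G_n)\to\mu$ weakly.

It follows that $\mu$ is unimodular, and that $U(G_n)_h\to\mu_h$ in total
variation for each $h$. In particular, $\vec\Pi(\mu)=Q$.
Lemma~\ref{lem:spread} with $W=\emptyset$ shows that each $\mu_h$ is supported
on trees, so $\mu(\Ts)=1$. By \eqref{eq:ui}, the means of $\deg^{x,x'}$
converge, so $\vec\deg(\mu)=\vd$. Finally, Fatou's lemma gives
$\E_\mu[\log\deg(o)!]\le K$, and hence
$\E_\mu[\deg(o)\log\deg(o)]\le K+\deg(\mu)$.
\end{proof}

\subsection{The Canonical Coloring}\label{sec:canonical}

Fix $h$ and $k$, and return to the colors $\mC=\mA\times\mA$ of
Section~\ref{sec:types}. The involution swaps the two factors, and $\chi(a,a')$
is the edge mark in the coordinate $a_0$. We write a coloring of $G$ as
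$c(u,v)=(a(v,u),a(u,v))$, and think of $a(u,v)=(a_r(u,v))_{0\le r<h}$ as a
description of what lies beyond $v$ as seen from $u$.

\begin{definition}
A coloring of $G$ is \emph{consistent} at $v$ if the following rules hold for
every neighbor $u$ of $v$, with $w$ ranging over the other neighbors of $v$.
\begin{enumerate}
\item $a_0(u,v)$ consists of the mark $\xi_G(u,v)$ and a single vertex marked
$\tau_G(v)$.
\item Let $1\le r<h$. If some $a_{r-1}(v,w)$ is $\star$, then $a_r(u,v)=\star$.
Otherwise $a_r(u,v)=\langle t\rangle_k$, where $t$ is built from $a_0(u,v)$ by
joining its root, for each $w$, to the root of the tree in $a_{r-1}(v,w)$ by an
edge marked like $vw$.
\end{enumerate}
\end{definition}

These rules are a capped form of the message passing in \cite[Proposition~8 and
Remark~1]{DA}. A symbol for the types outside a finite set appears in the upper
bound of \cite{DA}, and capped types are used for compression in \cite{DA2}. We
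keep one coordinate for every depth $r$. As a result, \emph{consistency at $v$
depends only on the star of $v$}, even when that star involves $\star$.

\begin{lem}\label{lem:canonical}
Every marked graph $G$ has exactly one coloring that is consistent everywhere,
called its \emph{canonical} coloring. Moreover:
\begin{enumerate}
\item A coloring of $G$ that is consistent at every vertex of $(G,v)_h$ agrees
with the canonical one on the edges at $v$.
\item The canonical star of $v$ depends only on $[G,v]_h$. It equals
$\psi_k([G,v]_h)$ if $(G,v)_h$ is a tree.
\end{enumerate}
\end{lem}

\begin{proof}
The rules determine $a_0,\dots,a_{h-1}$ in turn, which gives existence and
uniqueness. By induction on $r$, $a_r(u,w)$ has its canonical value if the
coloring is consistent within distance $r$ of $w$. Since $r\le h-1$, part~1
follows.

The rules compute $a_r(u,w)$ from the edge $uw$ and the nonbacktracking walks
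of length at most $r$ that start at $w$ and do not step first to $u$. If $uw$ is
an edge at $v$, these walks stay in $(G,v)_h$. So for part~2 we may replace $G$
by $(G,v)_h$. On a tree $T$, induction gives
$a_r(u,w)=\langle T[u,w]_r\rangle_k$, because a tree has more than $k$ vertices
whenever one of its branches does.
\end{proof}

From now on we assume \eqref{eq:A}. Since $\mu_h$ is admissible, $R_k$ is
compatible with $(\vd,Q)$. Also $F(R_k)$ is finite, because
$\E_{R_k}[\phi]\le\E_\mu[\log\deg(o)!]<\infty$.

\subsection{Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:stars}, if $\delta_n\to0$ slowly enough, then
\[
\liminf_n\rho_n(\Hn(R_k,\delta_n))\ge F(R_k).
\]
A member of $\Gn$ has at most $|\mC|^{m_n}=e^{O(n)}$ colorings. So, by
Lemma~\ref{lem:wild}, we can fix $K$ such that at least half of the members of
$\Hn(R_k,\delta_n)$ are $K$--tame for all large $n$.

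Take one of these, with marked graph $G$. Let $W$ be the set of vertices whose
star is outside the support of $R_k$, so that $|W|\le\delta_nn$. Every star in
the support occurs in the canonical coloring of some tree. Hence our coloring
is consistent outside $W$. Let $Z$ be as in Lemma~\ref{lem:spread}. By
Lemma~\ref{lem:canonical}, for $v\notin Z$ the edges at $v$ have their canonical
colors and the star of $v$ is $\psi_k([G,v]_h)$. This has two consequences.

First, $G\in\Gn_h(\mu,\epsilon)$ for large $n$. To see this, couple a uniform
vertex $v$ with a tree $g$ of law $\mu_h$ so that the star of $v$ is $\psi_k(g)$
except with probability at most $\delta_n$. If these stars agree, $v\notin Z$,
and $g$ has at most $k$ vertices, then $[G,v]_h=g$ by \eqref{eq:sep}. Therefore
\[
\dtv(U(G)_h,\mu_h)\le\delta_n+|Z|/n+\epsilon_k=\epsilon_k+o(1).
\]

Second, the coloring differs from the canonical coloring of $G$ on at most
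$j_n$ edges, where $j_n=o(n)$ is the uniform bound of Lemma~\ref{lem:spread}. So
each $G$ arises at most
\[
\sum_{j\le j_n}\binom{m_n}j|\mC|^j=e^{o(n)}
\]
times. Together these give
$|\Gn_h(\mu,\epsilon)|\ge e^{-o(n)}|\Hn(R_k,\delta_n)|$.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Give $G\in\Gn_h(\mu,\epsilon)$ its canonical coloring. By part~2 of
Lemma~\ref{lem:canonical}, its empirical star law and $R_k$ are the images of
$U(G)_h$ and $\mu_h$ under the same map. So $\Gn_h(\mu,\epsilon)$ injects into
$\Hn(R_k,\epsilon)$, and Lemma~\ref{lem:stars} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:identify}}

\begin{proof}
Put $P:=\mu_h$, and let $\pi_k$ be the image of $\pi_P$ under
$(\lambda_k,\lambda_k)$. The means of $R_k$ are $e_c=d\,\pi_k(c)$, so
\[
F(R_k)=-s(d)+H(R_k)-\frac d2H(\pi_k)-\E_P[\phi\circ\psi_k].
\]

Suppose that $f_k$ are maps on a countable set, and that each point is alone in
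its $f_k$--fiber for all large $k$. Then $H(f_k(X))\to H(X)$ in $[0,\infty]$ for
any random point $X$. Indeed, $H(f_k(X))\le H(X)$, and each term of the sum
defining $H(X)$ eventually appears in $H(f_k(X))$. The maps
$(\lambda_k,\lambda_k)$ have this property, and so do the maps $\psi_k$, by
\eqref{eq:sep}. Hence $H(\pi_k)\to H(\pi_P)$ and $H(R_k)\to H(P)<\infty$.

If $g$ has at most $k$ vertices, then
$\phi(\psi_k(g))=\sum_{t,t'}\log E_h(t,t')!$. In all cases
$\phi(\psi_k(g))\le\log\deg(o)!$, which is integrable by \eqref{eq:A}. By
dominated convergence, $\E_P[\phi\circ\psi_k]$ tends to the sum in
\eqref{eq:Jh}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:example}}\label{sec:example}

\begin{proof}
Let $\kappa$ take each value $j\ge2$ with probability $1/(j(j-1))$. Given
$\kappa$, let $A$ be a uniform subset of $[2\kappa]$ of size $\kappa$. The tree
$T_A$ has a center with one child for each $a\in A$, and that child has $a$
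children, all leaves. This tree has diameter $4$, and its isomorphism class
determines $A$.

Let $\mu$ be the average of $U(T_A)$ over $A$. As a mixture of unimodular laws,
it is unimodular. The average degree of $T_A$ lies in $[1,2)$, and its maximum
degree is at most $2\kappa+1$. So $0<\deg(\mu)<2$, and
\[
K:=\E_\mu[\deg(o)\log\deg(o)]\le2\,\E[\log(2\kappa+1)]<\infty.
\]
For $h\ge4$, the depth $h$ neighborhood of any vertex determines $A$. Hence
\[
H(\mu_h)\ge H(A)\ge\E\Big[\log\binom{2\kappa}\kappa\Big]
\ge\E[\kappa]\log2=\infty.
\]

It remains to bound $\Sigma(\mu)$ from below. Let $p_A$ be the probability of
the value $A$, and let $|T_A|$ be the number of vertices of $T_A$. Form a forest
$G_n$ on $[n]$ from $\lfloor np_A/|T_A|\rfloor$ copies of each $T_A$, leaving
the other vertices isolated. Let $m_n$ be its number of edges. By dominated
convergence, $U(G_n)\to\mu$ and $m_n/n\to\deg(\mu)/2$. Also
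$\prod_v\deg(v)!\le e^{Kn}$.

An automorphism of $G_n$ is determined by how it permutes the $n-m_n$ centers of
the components and how it maps the children of each vertex. So there are at
most $(n-m_n)!\,e^{Kn}\le n^{n-m_n}e^{Kn}$ automorphisms. Thus $G_n$ has at least
\[
n!\,n^{m_n-n}e^{-Kn}\ge n^{m_n}e^{-(K+1)n}
\]
distinct relabelings, and $\Sigma(\mu)\ge-K-1$.
\end{proof}

The finiteness claim in \cite{DA} rests on a lemma quoted in its Appendix~F from
\cite[Lemma~5.4]{BC}. As quoted, the lemma says that $H(p)<\infty$ and
$\sum_xp_x\ell_x\log\ell_x<\infty$ imply $\sum_xp_x\ell_x\log(1/p_x)<\infty$. To
see that this fails, spread a mass proportional to $j^{-3}$ evenly over $2^j$
points with $\ell_x=j$, for each $j\ge1$.

\begin{thebibliography}{99}

\bibitem{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks.
\emph{Electron. J. Probab.} 12 (2007), 1454--1508.

\bibitem{BBS} \'A.~Backhausz, C.~Bordenave and B.~Szegedy. Typicality and
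entropy of processes on infinite trees. arXiv:2102.02653.

\bibitem{BS} I.~Benjamini and O.~Schramm. Recurrence of distributional limits
of finite planar graphs. \emph{Electron. J. Probab.} 6 (2001), no.~23.

\bibitem{Bol} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for
the number of labelled regular graphs. \emph{European J. Combin.} 1 (1980),
311--316.

\bibitem{BC} C.~Bordenave and P.~Caputo. Large deviations of empirical
neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related
Fields} 163 (2015), 149--222. arXiv:1308.5725.

\bibitem{Bow} L.~Bowen. The ergodic theory of free group actions: entropy and
the $f$--invariant. \emph{Groups Geom. Dyn.} 4 (2010), 419--432.

\bibitem{CRY} I-H.~Chen, K.~Ramanan and S.~Yasodharan. Large deviation
principles for neighborhood empirical measures of stochastic block models with
Polish marks. arXiv:2612.45313.

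\bibitem{DA} P.~Delgosha and V.~Anantharam. A notion of entropy for stochastic
processes on marked rooted graphs. arXiv:1908.00964, August 2019.

\bibitem{DA2} P.~Delgosha and V.~Anantharam. A universal low complexity
compression algorithm for sparse marked graphs. arXiv:2301.05742.

\bibitem{McK} B.~D.~McKay. Asymptotics for symmetric 0--1 matrices with
prescribed row sums. \emph{Ars Combin.} 19A (1985), 15--25.

\bibitem{RY} K.~Ramanan and S.~Yasodharan. On the large deviation rate function
for marked sparse random graphs. arXiv:2312.16103.

\end{thebibliography}

\end{document}
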